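# Energy Barriers and Activated Dynamics in Multiscale Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spherical spin glasses that mix all interaction orders $2\le p\le P$, with weights varying slowly in $\log p$. Taking $N\to\infty$ first and working to leading order in $\log P$, we determine the energy barrier between every pair of configurations, with no restriction on the connecting paths. When the weight per unit of $\log p$ increases with $p$, we also determine the exponential rate of the equilibrium relaxation time of Langevin dynamics at every temperature. In the same case we find the energy reached on every exponential time scale after a suitable, comparatively short, stepwise cooling. Below the dynamical temperature of these models, the top of the barrier that traps an equilibrium configuration lies strictly below the threshold where saddles take over from minima, and strictly above the algorithmic threshold. For an arbitrary fixed mixture, including the pure $p$-spin model, we locate the lowest level that connects orthogonal configurations only up to a universal factor.

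---

Glasses, like many optimization and learning problems, evolve on landscapes with exponentially many local minima. At low temperature their long-time behavior depends on the mountain passes between these minima. The simplest description is the trap model [1], in which every escape requires climbing to one common level. In mean-field models this level is usually identified with the threshold energy, above which saddles outnumber minima [2,3].

Ros, Biroli and Cammarota [4] examined this picture in the pure spherical $p$-spin model and found saddles below the threshold around deep minima. They pointed out that crossing one saddle need not decorrelate the system. They asked how high a complete relaxation path has to climb, whether trap-like dynamics emerges, and how a theory of activated processes could be built on this information. Later studies addressed rare saddles, particular interpolating paths and finite-time instantons [5,6].

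Two-sided rigorous results remain scarce. For Langevin dynamics of spherical models, relaxation at low temperature is known to be exponentially slow, but the available bounds do not identify the exponent [7]. Sharp aging results exist for the Random Energy Model (REM) [8], and for correlated landscapes when the dynamics is a time change of simple random walk [9]. In those settings no nontrivial extensive level of passes has to be located. The difficulty in locating it is that an optimal path could be exponentially long and cross exponentially many saddles.

In this work we solve these problems, to leading order, for a family of smooth mean-field landscapes in which that level is nontrivial. Configurations lie on the unit sphere $\mathbb S\subset\mathbb R^N$ and have energy $E[x]=-Nh(x)$, where

$$h(x)=\sum_{p=2}^{P}\frac{c_p}{\sqrt N}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \xi(q)=\sum_p c_p^2q^p .$$

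The couplings are independent standard Gaussians, so $\mathbb E\,h(x)h(y)=\xi(x\cdot y)/N$. We call $h$ the *depth*: large depth means low energy. The depth of the best pass between $x$ and $y$ is

$$B(x,y)=\sup_{\Gamma}\ \min_{z\in\Gamma}h(z),$$

where $\Gamma$ runs over all continuous paths in $\mathbb S$ from $x$ to $y$. The barrier per spin for decorrelating from $x$ is

$$\mathrm{Esc}(x)=h(x)-\max_{y\perp x}B(x,y).$$

We also need a function on the unit *ball*,

$$F(m)=h(m)+\int_{|m|^2}^1\sqrt{\xi''(q)}\,dq .$$

It is the depth attained by Subag's Hessian algorithm [10] started at $m$. Its value $h_{\rm alg}=F(0)$ is the algorithmic threshold [11].

The *multiscale* models are defined by a continuous function $\gamma:[0,1]\to(0,\infty)$:

$$c_p^2=\frac1p\,\gamma\!\left(\frac{\log p}{L}\right)^{2},\qquad L=\log P. \tag{1}$$

They are spherical counterparts of the landscapes of Fyodorov and Bouchaud [12], whose statics reproduces that of the continuous REM [13]. Depths are of order $L$, and $h_{\rm alg}\sim L\int_0^1\gamma$. We write $Y\to y$ if, for every $\varepsilon>0$ and every sufficiently large $P$, the probability that $|Y-y|>\varepsilon$ tends to zero as $N\to\infty$.

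**Theorem 1 (barriers).** *In the model (1),*

$$\frac1L\sup_{x,y\in\mathbb S}\Big|B(x,y)-\min_{0\le\lambda\le1}F\big((1-\lambda)x+\lambda y\big)\Big|\to0 .$$

An optimization over all paths on the sphere is thus reduced to the evaluation of $F$ along a straight chord. The reason is that a continuous path cannot skip distances. At each length scale, the regions that beat the algorithm form isolated islands. Every path therefore contains a point that lies outside the islands of all finer scales simultaneously.

For the dynamics we assume that $\gamma$ is strictly increasing, and set

$$T_d=\gamma(1),\qquad T_K=\Big(\int_0^1\gamma^2\Big)^{1/2},\qquad \Delta(\Theta)=\int_0^1\gamma\,\Big(\frac{\gamma}{\Theta}-1\Big)_+ .$$

The temperatures $T_d>T_K$ play the roles of the dynamical and Kauzmann temperatures. Let $X_s$ be Langevin dynamics at temperature $T=1/\beta$, with generator $\operatorname{div}\nabla+N\beta\,\nabla h\cdot\nabla$ on $\mathbb S$. Let $Q_s$ be its semigroup and $\pi$ the Gibbs measure. Put

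$$\Theta_{\rm eq}=\max(T,T_K),\qquad \tau(T)=\Delta(\Theta_{\rm eq})/T .$$

**Theorem 2 (equilibrium relaxation).** *Consider the model (1) with $\gamma$ strictly increasing. Let $T,\theta>0$, $s=e^{NL\theta}$ and $X_0\sim\pi$. Then $h(X_0)/L\to T_K^2/\Theta_{\rm eq}$ and $\mathrm{Esc}(X_0)/L\to\Delta(\Theta_{\rm eq})$. Moreover:*

1. *If $\theta<\tau(T)$, then $\sup_{s'\le s}|X_{s'}-X_0|\to0$.*
2. *If $\theta>\tau(T)$, then $\sup_f\int|Q_sf-\pi(f)|^2d\pi\to0$, where $f$ ranges over observables with values in a Euclidean unit ball.*

The relaxation time therefore obeys an Arrhenius law. Its barrier vanishes at $T_d$, grows on cooling and saturates at $T_K$.

This answers the first question of [4] within the family (1). For $T<T_d$, the best pass out of an equilibrium state has depth $L\int\gamma\min(1,\gamma/\Theta_{\rm eq})$ to leading order. The usual Kac–Rice threshold of a mixed model [14] has depth

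$$\frac{\xi'(1)^2+\xi(1)\,(\xi''(1)-\xi'(1))}{\xi'(1)\sqrt{\xi''(1)}}\sim L\,\frac{T_K^2}{\sqrt2\,T_d}.$$

Since $\gamma\le T_d$ and $\gamma(0)<\Theta_{\rm eq}<T_d$,

$$\frac{T_K^2}{\sqrt2\,T_d}\;<\;\int_0^1\gamma\,\min\Big(1,\frac\gamma{\Theta_{\rm eq}}\Big)\;<\;\int_0^1\gamma .$$

The system need not climb to the Kac–Rice threshold, but it must climb past the algorithmic one. For $\gamma(t)=1+t$ and $T\le T_K$, the depths in units of $L$ are:

| ground state | algorithmic threshold | best pass | Kac–Rice threshold |
|---|---|---|---|
| 1.528 | 1.500 | 1.393 | 0.825 |

We now turn to aging. For $\Theta_{\rm eq}\le\Theta<T_d$, define a function on $[0,1]$ by

$$u_{T,\Theta}=\frac{\gamma^2}{\sigma},\qquad \sigma=\min\big(\Theta,\max(\gamma,\Theta_-)\big), \tag{2}$$

where $\Theta_-$ is the smallest number in $[T,\Theta]$ for which $\int_0^1\gamma^2/\sigma^2\le1$.

**Theorem 3 (activated aging).** *Consider the model (1) with $\gamma$ strictly increasing. Let $0<T<T_d$ and $\theta_0>0$. There is a finite decreasing sequence of temperatures ending at $T$, with holding times $e^{NL\theta_i}$, $0<\theta_i\le\theta_0$, that has the following property. The temperatures and the $\theta_i$ do not depend on $N$, $P$ or the disorder.*

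*Start from the uniform measure, run this cooling, and then wait a time $e^{NL\theta}$ at temperature $T$, where $\theta\ge\theta_0$ is arbitrary. The final configuration $X$ satisfies*

$$\frac{h(X)}L\to\int_0^1u_{T,\Theta},\qquad \frac{\mathrm{Esc}(X)}L\to\Delta(\Theta),\qquad\text{where }\ \Delta(\Theta)=T\min(\theta,\tau(T)).$$

The parameter $\Theta$ is a fictive temperature: the system sits behind the barrier of an equilibrium state at temperature $\Theta$. As in the trap model, this barrier is $T$ times the logarithm of the age until equilibrium is reached. The top of the barrier, however, rises as the system ages. For $T\le\gamma(0)$, the limiting energy decreases at the rate $T(1-\Theta_-/\Theta)$ per unit of log-time, whereas a fixed top would give the rate $T$.

For general mixtures the method gives the order of magnitude.

**Theorem 4 (arbitrary mixtures).** *There is an absolute constant $C$ such that, for every finite mixture of orders $p\ge2$ and every $\varepsilon>0$, with probability tending to one as $N\to\infty$,*

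$$h_{\rm alg}-\varepsilon\le\max_{x\perp y}B(x,y)\le C\,h_{\rm alg}.$$

Several ingredients come from earlier work. The construction of paths adapts Subag's Hessian steps [10]. The obstruction is related to the steep vertices of Addario-Berry and Maillard [15] and to the branching overlap gap of Huang and Sellke [11]. Those arguments constrain algorithms, whereas here they must constrain every continuous path. A link between the algorithmic threshold and connectivity is discussed heuristically in [16]. The dynamical estimates use canonical paths [17], and the stepwise cooling is in the spirit of [18].

In conclusion, for the models (1) with increasing $\gamma$, the barriers, the equilibrium relaxation time and the aging energy are all explicit to leading order in $\log P$. Two limitations remain. These results do not decide whether two deep minima of the pure model at fixed $p$ can be joined below its threshold. Theorem 3 also relies on stepwise cooling, and we do not prove it for an instantaneous quench.

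## Supplemental Material

Section A introduces the scale decomposition. Sections B and C prove the two halves of Theorem 1. Section D counts configurations, and Sections E and F bound the rate of transport from below and from above. Section G solves the resulting variational problem. Section H proves Theorems 2 and 3, and Section I proves Theorem 4.

We write $\mathrm e[a]=e^{NLa}$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed large $P$, and $o_N$ denotes a term that vanishes in probability in this limit. The symbol $o(1)$ denotes a uniform deterministic error that vanishes as $P\to\infty$. Constants $C,c$ may depend on $\gamma$, on the temperatures and on fixed profiles. They do not depend on $N$, $P$ or the small parameter $\eta$. Once $\eta$ is fixed, we take $P$ so large that the $o(1)$ terms are smaller than $\eta$. Nets are maximal separated sets, and $\|\cdot\|$ is the norm of $L^2[0,1]$.

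### A. Energy profiles

Set $k=\lfloor L^{1/4}\rfloor$, $t_j=j/k$, $\ell_j=P^{-t_j/2}$ and $\ell=\ell_k$. For $1\le j\le k$, let $h_j$ be the part of $h$ with orders $\ell_{j-1}^{-2}<p\le\ell_j^{-2}$. These fields are independent. The *profile* of $x\in\mathbb S$ is the step function

$$u_x(t)=k\,h_j(x)/L\quad\text{for $t$ in the block }(t_{j-1},t_j].$$

Thus $h(x)=L\int_0^1u_x$, and $u_x(t)$ has variance $(\gamma(t)^2+o(1))\,k/(NL)$. The complexity of a profile up to scale $t$ is

$$S_u(t)=\frac12\int_0^t\Big(1-\frac{u^2}{\gamma^2}\Big).$$

Let $\mu$ be $P^{N/2}$ times the uniform probability on $\mathbb S$. A cap of radius $\ell$ has $\mu$-measure between $e^{-CN}$ and $e^{CN}$.

**Two-point estimate.** A pair $(x,y)$ is in *shell* $i<k$ if $20\ell_{i+1}<|x-y|\le20\ell_i$. It is in shell $k$ if $|x-y|\le20\ell$. For fixed $x$, shell $i$ has measure at most $\mathrm e[(1-t_i)/2+o(1)]$.

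In shell $i$, the correlation of $h_j(x)$ and $h_j(y)$ is $o(1)$ for all $j\ge i+3$. Indeed, if $x\cdot y\ge0$, it is at most $\exp(-|x-y|^2/2\ell_{j-1}^2)$. If $x\cdot y<0$, the sum $\sum c_p^2(x\cdot y)^p$ over the block alternates. Pairing consecutive terms and using the uniform continuity of $\gamma$ bounds it by $C+o(1)L/k$.

Define

$$I_i(x,y)=\frac12\int_0^1\frac{u_x^2}{\gamma^2}+\frac12\int_{\min(t_{i+2},1)}^1\frac{u_y^2}{\gamma^2}.$$

In shell $i$, the variable $2NL\,I_i$ is dominated by $1+o(1)$ times a chi-square variable with $2k$ degrees of freedom. Hence, for $a\le2$,

$$\mathbb P(I_i\ge a)\le\mathrm e[-a+o(1)],\qquad \mathbb E\big(\mathrm e[I_i]\,;\,I_i\le2\big)\le\mathrm e[o(1)]. \tag{3}$$

The case $i=k$ is a one-point estimate.

**Uniform estimates.** W.h.p. the following hold at all points simultaneously.

**(A1)** On $[0,t_j]$ we have $|u_x-u_y|\le CL^{-1/4}|x-y|/\ell_j$.

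**(A2)** $S_{u_x}(1)\ge-o(1)$. In particular $\|u_x\|\le C$, so a bounded number of blocks contributes $o(1)$ to $\int u_x$.

**(A3)** Let $|m|\le1$, and define $t\in[0,1]$ by $P^{-t}=\max(1-|m|^2,P^{-1})$. If $x\in\mathbb S$ and $|x-m|\le10P^{-t/2}$, then

$$\frac{h(m)}L=\int_0^tu_x+o(1),\qquad \frac{F(m)}L=\int_0^tu_x+\int_t^1\gamma+o(1).$$

*Proof.* Consider a centered Gaussian polynomial of degree at most $P+1$ and variance at most $v/N$ on $\mathbb S$. By Bernstein's inequality on great circles, its supremum norm is at most twice its maximum modulus on a net of $e^{CNL}$ points. This norm is therefore at most $C\sqrt{vL}$, except with probability $e^{-NL}$.

Apply this to $w\cdot(I-xx^{\mathsf T})\nabla h_j(x)$, for $w$ in a $1/2$-net of unit vectors. Here $v\le C\ell_j^{-2}$, which gives (A1). Then (3), applied on an $\ell$-net of $\mathrm e[1/2+o(1)]$ points, gives (A2).

The same bound shows that the partial sums $h_{\le n}$ over orders satisfy

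$$|h_{\le n}-h_{\le n'}|\le C\sqrt{L\,|\log(n/n')|}\qquad(1\le n,n'\le P).$$

Write $m=r\hat m$ with $\hat m\in\mathbb S$. Then $h(m)$ is the average of $h_{\le G}(\hat m)$ over a geometric variable $G$ with tail $r^p$, clipped to $[1,P]$. The mean of $|\log(G/P^t)|$ is bounded. Together with (A1), this gives the first formula of (A3).

Finally, the weights $(1-q)^2(p-1)q^{p-2}$, $p\ge2$, sum to one and concentrate on $p$ of order $1/(1-q)$. Hence

$$(1-q)\sqrt{\xi''(q)}\longrightarrow\gamma(t)\quad\text{boundedly as }P\to\infty,\qquad q=1-P^{-t},\ \ 0<t<1. \tag{4}$$

The range $q>1-1/P$ contributes $O(1)$ to $\int\sqrt{\xi''}$. The second formula follows. ∎

### B. Lifting paths from the ball to the sphere

This section applies to any fixed mixture. Let $\alpha:[0,1]\to(0,1]$ be a nondecreasing, left-continuous step function with a given finite set of breakpoints. Let $U(q)$ be the span of the first $\lfloor\alpha(q)N\rfloor$ coordinate vectors. Theorem 1 uses only $\alpha\equiv1$. At positive temperature, the unused coordinates will carry entropy.

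**Lemma 1.** *Fix $\varepsilon>0$. W.h.p., for every subspace $V$ of dimension at most three, there is a map $\Lambda$ from the unit ball of $V$ to $\mathbb S$, with a modulus of continuity independent of $N$ and $V$, such that:*

*(a) $\Lambda(m)-m$ is orthogonal to $V$;*

*(b) $h(\Lambda(m))\ge h(m)+\int_{|m|^2}^1\sqrt{\alpha\,\xi''}-\varepsilon$;*

*(c) for each breakpoint $q$, the component of $\Lambda(m)-m$ orthogonal to $U(q)$ has norm at most $\sqrt{1-q}$.*

*Proof.* We first recall the Hessian estimate used in [10]. For fixed $w$, the compression of $\nabla^2h(w)$ to $U(q)\cap w^\perp$ is a GOE matrix with spectral edge $2\sqrt{\alpha(q)\xi''(|w|^2)}$. The GOE spectral distribution leaves any fixed neighborhood of the semicircle law with probability exponentially small in $N^2$ [19]. W.h.p. the derivatives of $h$ up to third order are bounded on the ball by a constant depending only on the mixture.

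A union bound over a net now gives the following, for any fixed $K$. W.h.p., at every $w$ in the ball, the compression of $\nabla^2h(w)$ to $U(q)$ has at least $K$ eigenvalues above that edge minus $\varepsilon/2$.

Choose a grid $0=q_0<\dots<q_M=1$ of small mesh $\delta$ that contains the breakpoints. We construct subspaces $V=V_0\subset V_1\subset\cdots$ whose dimensions are bounded independently of $N$.

Given $V_{i-1}$, take a fine net $\{w_a\}$ of its unit ball. Choose successively unit vectors $e_a\in U(q_i)$ in the span of the top eigenvectors at $w_a$. We require $e_a$ to be orthogonal to

- $V_{i-1}$ and all the vectors $\nabla h(w)$, $w\in V_{i-1}$;
- all earlier $e_b$ and all the vectors $\nabla^2h(w)e_b$, $w\in V_{i-1}$.

Since $h$ is a polynomial, the number of linear conditions is bounded independently of $N$. They can therefore be met if $K$ is large.

Let $\phi_a$ be Lipschitz functions supported near $w_a$, with $\sum\phi_a^2=1$. Put $e(w)=\sum\phi_a(w)e_a$. This is a unit vector. All cross terms vanish, so for a fine enough net

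$$e(w)\cdot\nabla^2h(w)\,e(w)\ge2\sqrt{\alpha(q_i)\xi''(|w|^2)}-\varepsilon .$$

Let $V_i=V_{i-1}+\operatorname{span}\{e_a\}$, and let step $i$ be the map

$$w\mapsto w+\sqrt{(q_i-|w|^2)_+}\;e(w).$$

Define $\Lambda$ as the composition of the $M$ steps. The increments are mutually orthogonal and orthogonal to $V$, which gives (a) and (c). An increment of squared length $d\le\delta$ increases $h$ by at least

$$d\,\Big(\sqrt{\alpha(q_i)\xi''(|w|^2)}-\varepsilon/2-O(\sqrt\delta)\Big).$$

Summing gives (b) for small $\delta$. The nets and the functions $\phi_a$ can be fixed in orthonormal coordinates, which gives the modulus of continuity. Selecting bases and eigenvectors by a fixed Borel rule makes the construction measurable. ∎

By (a), $\Lambda$ fixes the unit vectors of $V$. Lifting the chord from $x$ to $y$ with $\alpha\equiv1$ gives $B(x,y)\ge\min_{[x,y]}F-\varepsilon$. This is one half of Theorem 1.

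### C. Points that no path can avoid

**Lemma 2.** *W.h.p., for every $0\le j\le k$, every path in $\mathbb S$ that starts at $x$ and reaches distance $\ell_j$ from $x$ contains a point $z$ with*

$$|z-x|\le\ell_j,\qquad u_z\le\gamma+o(1)\ \text{ on }(t_{j+1},1]. \tag{5}$$

*Proof.* Fix a block $i\ge2$ and put $b=\lfloor L\rfloor$. Consider $b$ points whose pairwise distances lie in $[L\ell_{i-1},2L^3\ell_{i-1}]$. Move them to an $\ell_i$-net. By (A1), this changes their profiles on block $i$ by $o(1)$. The number of resulting tuples is at most

$$(C/\ell_i)^N\,(CL^3\ell_{i-1}/\ell_i)^{Nb}\le\exp\Big((1+o(1))\frac{NLb}{2k}\Big).$$

The values of $h_i$ at these points have pairwise correlations at most $e^{-L^2/4}$. The mean of the $b$ profile values therefore has variance $(1+o(1))\gamma(t_i)^2k/(NLb)$. By a union bound, w.h.p. this mean is always at most $\gamma(t_i)+\varepsilon_P$, for some $\varepsilon_P=o(1)$.

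Call a point *$i$-steep* if its profile exceeds this value on block $i$. We have shown that the $i$-steep points in any cap of radius $R=L^3\ell_{i-1}$ are covered by fewer than $b$ caps of radius $L\ell_{i-1}$.

Now take a path that starts at $a$ and reaches distance $R$. The distances to $a$ of the $i$-steep points within distance $R$ lie in fewer than $b$ intervals of length $2L\ell_{i-1}$. These intervals miss a closed subinterval of $[0,R]$ of length $\ell_{i-1}$. The path crosses the corresponding annulus. It therefore has a subpath that contains no $i$-steep point and whose endpoints are at least $\ell_{i-1}$ apart.

Since $\ell_{i-1}\ge L^3\ell_i$, the argument can be repeated on this subpath for block $i+1$. Stop the original path when it first reaches distance $\ell_j$, and apply the argument for $i=j+2,\dots,k$. Any point of the last subpath satisfies (5). ∎

**Proof of Theorem 1.** Let $m$ minimize $F$ on the chord, and suppose that $m$ is closer to $x$ than to $y$. Put $\rho=\sqrt{1-|m|^2}$. Since $\rho^2=|x-m||y-m|$, we have $|x-m|\le\rho\le|x-y|$.

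If $\rho<\ell$, then $B(x,y)\le h(x)=F(m)+o(1)L$ by (A3). Otherwise let $j$ be the smallest index with $\ell_j\le\rho$. Every path from $x$ to $y$ contains a point $z$ satisfying (5). By (A1)–(A3),

$$\frac{h(z)}L\le\int_0^{t_j}u_x+\int_{t_j}^1\gamma+o(1)=\frac{F(m)}L+o(1).\qquad∎$$

For $y\perp x$, the first inequality is available for every $j$. Conversely, the lift of the segment $[x,0]$ ends at $\Lambda(0)\perp x$. Hence, uniformly in $x$,

$$\frac{\mathrm{Esc}(x)}L=\max_t\int_t^1(u_x-\gamma)+o(1). \tag{6}$$

### D. Counting configurations with a given profile

Call a continuous function $u$ *admissible* if $S_u(t)\ge0$ for all $t$. Put

$$\underline S_u(t)=\min_{t'\ge t}S_u(t'),\qquad G_\eta(u)=\{x:\|u_x-u\|\le\eta\}.$$

An *$\eta$-state of $u$* is a measure $\nu$ of mass at most one, supported in $G_\eta(u)$, with $\nu\le\mathrm e[\eta-S_u(1)]\,\mu$.

A disorder-dependent probability measure *has profile $u$* if, for every $\eta>0$ and all large $P$, it dominates an $\eta$-state of $u$ of mass $1-o_N$.

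**Lemma 3.** *Let $u$ be admissible and $\eta>0$ small. W.h.p.:*

*(a) $\mu(G_\eta(u))\ge\mathrm e[S_u(1)-\eta]$, so the uniform probability on $G_\eta(u)$ is an $\eta$-state.*

*(b) From every $\eta$-state of $u$ one can remove mass $o_N$ so that, for every $j$, every cap of radius $10\ell_j$ has mass at most $\mathrm e[C\eta-\underline S_u(t_j)]$.*

*Proof.* Summing (3) over the shells $i\ge j$ gives

$$\mathbb E\,\mu^{\otimes2}\{(x,y)\in G_\eta^2:\ |x-y|\le20\ell_j\}\le\mathrm e[2S_u(1)-\underline S_u(t_j)+C\eta]. \tag{7}$$

By Markov's inequality, w.h.p. every $\eta$-state satisfies

$$\nu^{\otimes2}\{|x-y|\le20\ell_j\}\le\mathrm e[C\eta-\underline S_u(t_j)].$$

Remove the points whose cap of radius $20\ell_j$ has mass more than $\mathrm e[\eta]$ times this bound, for some $j$. The removed mass is at most $(k+1)\,\mathrm e[-\eta]$. This proves (b).

For (a) we combine a second moment with concentration, as in [20]. The Gaussian density of the $k$ block values gives $\mathbb E\,\mu(G_{\eta'})\ge\mathrm e[S_u(1)-\eta']$. The case $j=0$ of (7) covers all pairs, and $\underline S_u(0)=0$. By the Paley–Zygmund inequality, the event

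$$\mu(G_{\eta'})\ge\mathrm e[S_u(1)-2\eta']$$

has probability at least $\mathrm e[-C\eta']$.

By Gaussian concentration, the vector of couplings is w.h.p. within Euclidean distance $C\sqrt{\eta'NL}$ of this event. For each $x$, the linear map from the couplings to $u_x\in L^2$ has norm at most $C/\sqrt{NL}$. Thus w.h.p. the same volume bound holds for $G_{\eta'+C\sqrt{\eta'}}$. Choosing $\eta'$ small proves (a). ∎

### E. Routes between states

From here through Section H, $\gamma$ is strictly increasing. At inverse temperature $\beta$, let

$$W=e^{N\beta h}\mu,\qquad \mathcal D(f)=\int|\nabla f|^2\,dW .$$

The best free energy per scale that a point can have without being steep is

$$g=\max_{v\le\gamma}\Big[\beta v+\frac12\Big(1-\frac{v^2}{\gamma^2}\Big)\Big]=\beta\gamma\sqrt a+\frac{1-a}2,\qquad a=\min(1,\beta^2\gamma^2).$$

Note that $g\ge\beta\gamma$, with equality where $\gamma\ge T$. Define

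$$\Psi_u(t)=\beta\int_0^tu+\int_t^1g,$$

$$\mathcal F(u)=S_u(1)+\Psi_u(1),\qquad \mathcal B(u)=\Psi_u(1)-\min_t\Psi_u(t),\qquad \mathcal K(u)=\min_t\big[\underline S_u(t)+\Psi_u(t)\big].$$

These three exponents measure the Gibbs weight, the barrier and the conductance of a profile. For a set $\mathcal C$, let $\mathcal C^+$ be its $10\ell$-neighborhood.

**Lemma 4.** *Let $u,u'$ be admissible and $\eta>0$ small. W.h.p. the following hold for all $\eta$-states $\nu$ of $u$ and $\nu'$ of $u'$.*

*(a) Uniformly over Lipschitz $f$ with values in a Euclidean unit ball,*

$$\iint|f(x)-f(x')|^2d\nu\,d\nu'\le\mathrm e\big[C\eta-\min(\mathcal K(u),\mathcal K(u'))\big]\,\mathcal D(f)+o_N .$$

*(b) Let $\mathcal C$ be closed, with $W(\mathcal C^+)\le\mathrm e[\mathcal K(u)-C\eta]$. Outside a set of $\nu$-mass $o_N$, every point is at distance at least $\ell$ from $\mathcal C$ and lies in a component of $\mathbb S\setminus\mathcal C$ of diameter at least one.*

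*Proof.* **The route.** Trim the two states as in Lemma 3(b). Take $x\sim\nu$, $x'\sim\nu'$ and $\zeta\sim\mathcal N(0,I/N)$ independently. Discard the event, of mass $o_N$, on which one of $||\zeta|-1|$, $|\zeta\cdot x|$, $|\zeta\cdot x'|$ exceeds $\ell/100$. Write $\mathrm{Pr}$ for the remaining sub-probability measure.

Join $x$ to $\zeta/2$ inside the ball by

$$m(\rho)=\sqrt{1-\rho^2}\,x+\tfrac12\rho\,\zeta,\qquad \ell\le\rho\le1,$$

and join $x'$ to $\zeta/2$ in the same way. We have $\rho^2/2\le1-|m(\rho)|^2\le\rho^2$.

Lift these paths by Lemma 1, with $V=\operatorname{span}(x,x',\zeta)$ and $\varepsilon=1$. Take $\alpha=a(t_i)$ on $(1-\ell_{i-1}^2,1-\ell_i^2]$, and $\alpha=a(1)$ beyond $1-\ell^2$. Sample the lifted route at deterministic parameter values, including $\rho=1$, so that consecutive points $z_1,\dots,z_n$ are within distance $\ell$. The number $n$ does not depend on $N$. A point $z=\Lambda(m(\rho))$ satisfies $|z-x|\le3\rho$.

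**Congestion.** We claim that for each such $z$ and every fixed $w\in\mathbb S$,

$$\mathrm{Pr}(|z-w|\le5\ell)\le\mathrm e[C\eta-\mathcal K(u)]\,e^{N\beta h(w)}. \tag{8}$$

Let $j$ be the largest index with $\rho\le\ell_j$. The event $|z-w|\le5\ell$ has three consequences.

First, $|x-w|\le8\ell_j$. This has $\nu$-mass at most $\mathrm e[C\eta-\underline S_u(t_j)]$.

Second, it constrains $\zeta$. Put $U_i=U(1-\ell_i^2)$ and $U_{k+1}=\mathbb R^N$. By Lemma 1(c), for $j<i\le k$ the component of $\zeta$ in $U_{i+1}\cap U_i^\perp$ lies in a ball of radius $12\ell_i/\rho$ whose center depends only on $x$ and $w$. A $d$-dimensional component of $\zeta$ lies in a given ball of radius $r$ with probability at most

$$\frac{(N/2)^{d/2}}{\Gamma(d/2+1)}\,r^d\le e^{N/2}r^d .$$

The components are independent. Multiplying these bounds and summing by parts in the exponent, the probability given $x$ is at most $\mathrm e[-\frac12\int_{t_j}^1(1-a)+o(1)]$.

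Third, by Lemma 1(b), (A1), (A3) and (4),

$$h(w)/L\ge\int_0^{t_j}u+\int_{t_j}^1\gamma\sqrt a-2\eta .$$

These three bounds and the formula for $g$ give (8). The same holds on the other half of the route, with $u'$ in place of $u$.

**Part (a).** Let $\bar f(z)$ be the $\mu$-average of $f$ over the cap of radius $\ell$ around $z$. A convex cap satisfies the Poincaré inequality with constant at most an absolute multiple of its squared diameter [21]. Thus, for $|z-z'|\le4\ell$,

$$|\bar f(z)-\bar f(z')|^2\le e^{CN}\int_{|w-z|\le5\ell}|\nabla f|^2d\mu .$$

Apply this along $x,z_1,\dots,z_n,x'$, with the caps centered at the $z_i$. Cauchy–Schwarz and (8) give the desired bound for $|\bar f(x)-\bar f(x')|^2$.

It remains to compare $f$ with $\bar f$ at the endpoints. Use the caps of radius $2\ell$ around an $\ell$-net of $G_\eta(u)$. They overlap at most $e^{CN}$ times, and $h\ge L(\int u-2\eta)$ on them. The Poincaré inequality gives

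$$\int|f-\bar f|^2d\nu\le\mathrm e[C\eta-\mathcal F(u)]\,\mathcal D(f),$$

and likewise for $\nu'$. Since $\mathcal F\ge\mathcal K$, part (a) follows.

**Part (b).** Use only the half of the route that starts at $x$, with $V=\operatorname{span}(x,\zeta)$. Integrating (8) over $\mathcal C^+$ gives

$$\mathrm{Pr}\big(\operatorname{dist}(z_i,\mathcal C)\le5\ell\big)\le\mathrm e[C\eta-\mathcal K(u)]\,W(\mathcal C^+).$$

This is $o_N$ if the constant in (b) is large enough. So the geodesic polygon $x,z_1,z_2,\dots$ typically stays at distance at least $\ell$ from $\mathcal C$. It reaches $\Lambda(\zeta/2)$, whose overlap with $x$ is $\zeta\cdot x/2$. That point is at distance more than one from $x$. ∎

### F. Bottlenecks

The identity $e^{N\beta h(x)}=\mathrm e[\mathcal F(u_x)-\frac12+I_k]$, together with (3), (A2) and Markov's inequality, shows that for fixed $\kappa$, w.h.p.

$$W\{x:\mathcal F(u_x)\le\kappa\}\le\mathrm e[\kappa+o(1)]. \tag{9}$$

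The next lemma is the corresponding bound for a separating set.

**Lemma 5.** *Fix $\kappa$, and let $\mathcal T_\kappa=\{x:\mathcal F(u_x)-\mathcal B(u_x)\le\kappa\}$. W.h.p. there is a closed set $\mathcal C$ with $W(\mathcal C^+)\le\mathrm e[\kappa+o(1)]$ that meets every path which starts in $\mathcal T_\kappa$ and reaches distance $\ell_1$ from its starting point.*

*Proof.* For each $x\in\mathcal T_\kappa$, use (A2) to choose $j\ge1$ with

$$S_{u_x}(1)+\Psi_{u_x}(t_j)\le\kappa+o(1). \tag{10}$$

Let $\mathcal C$ be the closure of the set of all $z$ that satisfy (5) for one of these pairs $(x,j)$. By Lemma 2, it meets every path in the statement.

Let $w\in\mathcal C^+$, and move the corresponding $x$ to a fixed $\ell$-net. By (A1), (10) still holds, and $u_w\le\gamma+o(1)$ on $(t_{j+1},1]$. The pair $(x,w)$ lies in some shell $i\ge j$. Block $j+1$ contributes $o(1)$ to $\int u_w$. On the other blocks we have, up to $o(1)$:

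- $u_w=u_x$ on $[0,t_j]$;
- $\beta u_w\le g$ between $t_{j+1}$ and $t_{i+2}$;
- $\beta u_w\le g-\frac12+\frac12u_w^2/\gamma^2$ beyond $t_{i+2}$, by the definition of $g$.

Integrating and using (10) gives

$$\beta h(w)/L\le\kappa-\tfrac12-\tfrac12(1-t_i)+I_i(x,w)+o(1).$$

Also $I_i\le2$ by (A2). Therefore

$$W(\mathcal C^+)\le\sum_i\ \sum_{x\in\text{net}}\mathrm e\Big[\kappa-\tfrac12-\tfrac{1-t_i}2+o(1)\Big]\int_{\text{shell }i}\mathrm e[I_i(x,w)]\,\mathbf 1_{I_i\le2}\,d\mu(w).$$

The net has $\mathrm e[\frac12+o(1)]$ points, and the shell has measure at most $\mathrm e[\frac{1-t_i}2+o(1)]$. By (3), the right side has mean at most $\mathrm e[\kappa+o(1)]$. Markov's inequality completes the proof. ∎

### G. The variational problem

Extend (2) to $T\ge T_d$ by setting $\Theta=\Theta_-=T$. At every temperature, $\Theta=\Theta_{\rm eq}$ gives $\Theta_-=\Theta$ and $u_{T,\Theta}=\gamma^2/\Theta_{\rm eq}$.

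We record three elementary properties.

- We always have $\Theta_->\gamma(0)$. Otherwise $\sigma\le\gamma$, with strict inequality near $t=1$, and the constraint defining $\Theta_-$ fails.
- Each $u_{T,\Theta}$ is admissible. Its complexity is first nondecreasing and then nonincreasing, and it is nonnegative at both ends.
- At fixed $\Theta$, the number $\Theta_-$ is the maximum of $T$ and a constant. Hence $u_{T,\Theta}$ is Lipschitz in $T$.

**Lemma 6.** *Evaluate $\mathcal F,\mathcal B,\mathcal K$ at temperature $T$.*

*(a) If $u=u_{T',\Theta'}$ with $\Theta'\ge T$, then $\mathcal B(u)=\beta\Delta(\Theta')$ and $\mathcal K(u)=\mathcal F(u)-\beta\Delta(\Theta')$. This includes $u=0$, with $\Theta'=\infty$.*

*(b) Let $u^*=u_{T,\Theta}$ and $\lambda=1-\Theta_-/\Theta\in[0,1)$. Every $u\in L^2$ with $S_u(1)\ge0$ satisfies*

$$\mathcal F(u)\le\mathcal F(u^*)+\lambda\big(\mathcal B(u)-\beta\Delta(\Theta)\big)-c\,\|u-u^*\|^2. \tag{11}$$

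*If only $S_u(1)\ge-o(1)$, the same holds up to $o(1)$.*

*Proof.* (a) Let $t_*$ solve $\gamma(t_*)=\Theta'$, with $t_*=1$ if $\Theta'\ge T_d$. On $[0,t_*]$ we have $u\le\gamma$. By the definition of $g$, both $\Psi_u$ and $S_u+\Psi_u$ are nonincreasing there. On $[t_*,1]$ we have $g=\beta\gamma$ and $u=\gamma^2/\Theta'\ge\gamma$, so $\Psi_u$ increases and $S_u$ decreases.

It follows that $\min\Psi_u=\Psi_u(t_*)=\Psi_u(1)-\beta\Delta(\Theta')$. Since $\underline S_u(t)=\min(S_u(t),S_u(1))$, it also follows that $\mathcal K(u)=S_u(1)+\Psi_u(t_*)$.

(b) Put $w=u-u^*$. Then

$$S_u(1)-S_{u^*}(1)=-\int\frac w\sigma-\frac12\int\frac{w^2}{\gamma^2}.$$

Either $\beta\Theta_-=1$, or $\beta\Theta_->1$ and $S_{u^*}(1)=0\le S_u(1)$. In both cases, multiplying this difference by $\beta\Theta_-$ does not decrease it. Hence

$$\mathcal F(u)-\mathcal F(u^*)\le\beta\int\Big(1-\frac{\Theta_-}\sigma\Big)w-c\|w\|^2 .$$

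The function $\omega=1-\Theta_-/\sigma$ is nondecreasing, from $0$ to $\lambda$. The first term on the right equals $\int\big(\beta\int_t^1w\big)\,d\omega(t)$. On the support of $d\omega$ we have $T\le\Theta_-\le\gamma(t)\le\Theta$, and therefore

$$\beta\int_t^1w=\Psi_u(1)-\Psi_u(t)-\beta\Delta(\Theta)\le\mathcal B(u)-\beta\Delta(\Theta).\qquad∎$$

Take $u=u_{T,\Theta'}$ with $\Theta'\le\Theta<T_d$ in (11). Since $\beta(1-\lambda)\ge1/T_d$, part (a) gives

$$\mathcal K(u_{T,\Theta'})\le\mathcal K(u_{T,\Theta})-\frac{\Delta(\Theta')-\Delta(\Theta)}{T_d}. \tag{12}$$

For $T\le\gamma(0)$ these profiles have $S_u(1)=0$, so $\mathcal F(u)=\beta\int u$. Applying (11) in both directions then shows that the derivative of $\int u_{T,\Theta}$ with respect to $\Delta(\Theta)$ is $\lambda$. This is the aging rate quoted after Theorem 3.

### H. Relaxation and aging

By the spectral theorem,

$$s\,\mathcal D(Q_sf)\le\int|f|^2dW,\qquad \mathcal D(Q_sf)\le\mathcal D(f),\qquad \int|Q_sf-f|^2dW\le s\,\mathcal D(f). \tag{13}$$

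**Proof of Theorem 2.** Let $u^*=\gamma^2/\Theta_{\rm eq}$ and $\mathcal F^*=\mathcal F(u^*)$. Here $\lambda=0$. Lemma 3(a), (9) and (11) give, for every small $\eta$,

$$\mathrm e[\mathcal F^*-C\eta]\le W(\mathbb S)\le\mathrm e[\mathcal F^*+\eta].$$

They also show that the complement of $G_\varepsilon(u^*)$ has weight at most $\mathrm e[\mathcal F^*-c\varepsilon^2/2]$. Taking $\eta\ll\varepsilon^2$, we find that $\pi$ has profile $u^*$. The limits of $h(X_0)/L$ and $\mathrm{Esc}(X_0)/L$ follow, the latter from (6).

Suppose $\theta>\tau$. By Lemma 6(a), $\mathcal K(u^*)=\mathcal F^*-\tau$. Lemma 4(a), applied to $Q_sf$, and (13) give

$$\int|Q_sf-\pi(f)|^2d\pi\le\mathrm e[C\eta+\tau-\theta]+o_N .$$

This vanishes for small $\eta$, which proves statement 2.

Suppose $\theta<\tau$. We have $G_\eta(u^*)\subset\mathcal T_\kappa$ with $\kappa=\mathcal F^*-\tau+C\eta$. Let $\mathcal C$ be given by Lemma 5. We use the capacity bound for a stationary reversible diffusion [22]: for every Lipschitz $\psi$ equal to one on $\mathcal C$,

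$$\mathbb P_\pi(X\text{ hits }\mathcal C\text{ by time }s)\le e\int\big(\psi^2+s|\nabla\psi|^2\big)d\pi .$$

For $\psi=(1-\operatorname{dist}(\cdot,\mathcal C)/\ell)_+$, the right side is at most $\mathrm e[C\eta+\theta-\tau]$. For small $\eta$, the process therefore stays within distance $\ell_1=o(1)$ of $X_0$, with probability $1-o_N$. ∎

Theorem 3 follows by iterating a statement about one constant-temperature step.

**Lemma 7.** *Let $u^*=u_{T,\Theta}$, and let the initial law have an admissible profile $u'$. Let $\theta>0$ satisfy $\theta\ge\mathcal F(u^*)-\mathcal K(u')$. Assume also one of the following:*

*(i) $\theta=\beta\Delta(\Theta)$;*

*(ii) $\Theta=\Theta_{\rm eq}$ and $\theta\ge\beta\Delta(\Theta)$.*

*Then, after time $s=\mathrm e[\theta]$ at temperature $T$, the law has profile $u^*$.*

*Proof.* Fix a small $\varepsilon>0$, take $\eta\ll\varepsilon^2$, and put $\mathcal F^*=\mathcal F(u^*)$. Let $\nu$ be an $\eta$-state of $u'$ of mass $1-o_N$ dominated by the initial law. Let $\nu^*$ be uniform on $G_\eta(u^*)$. By Lemma 3(a), $\nu^*\le\mathrm e[C\eta-\mathcal F^*]\,W$.

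Both $\mathcal K(u')$ and $\mathcal K(u^*)$ are at least $\mathcal F^*-\theta$. For $0\le f\le1$, Lemma 4(a) therefore gives

$$\nu(Q_sf)\le\nu^*(Q_sf)+\big(\mathrm e[C\eta-\mathcal F^*]\,s\,\mathcal D(Q_sf)\big)^{1/2}+o_N. \tag{14}$$

*Sets of small weight.* Take $f=\mathbf 1_A$. By (13), (14) and the invariance of $W$, every set with $W(A)\le\mathrm e[\mathcal F^*-c\varepsilon^2/3]$ has probability $o_N$ at time $s$. We apply this to two sets:

- the set where the density of the law at time $s$ with respect to $W$ exceeds $\mathrm e[c\varepsilon^2/3-\mathcal F^*]$;
- the set $\{x:\mathcal F(u_x)\le\mathcal F^*-c\varepsilon^2/2\}$, whose weight is bounded by (9).

*Deeper traps.* Let $A'$ be the set of points outside $G_\varepsilon(u^*)$ with $\mathcal F(u_x)>\mathcal F^*-c\varepsilon^2/2$. In case (ii) it is empty, by (11) and (A2).

In case (i), (11) forces $\mathcal B(u_x)>\theta$ on $A'$. Since $\lambda<1$, (11) then gives

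$$A'\subset\mathcal T_\kappa,\qquad \kappa=\mathcal F^*-\theta-c\varepsilon^2/2 .$$

Let $\mathcal C$ be given by Lemma 5. Set $\varphi=1$ on the components of $\mathbb S\setminus\mathcal C$ of diameter less than one, and $\varphi=(1-\operatorname{dist}(\cdot,\mathcal C)/\ell)_+$ elsewhere. Then $\varphi$ is Lipschitz and equals one on $A'$. Moreover,

$$s\,\mathcal D(\varphi)\le sP\,W(\mathcal C^+)\le\mathrm e[\mathcal F^*-c\varepsilon^2/3].$$

Lemma 4(b) gives $\nu^*(\varphi)=o_N$. The last inequality of (13) then gives $\nu^*(Q_s\varphi)=o_N$. Finally, (14) and $\mathcal D(Q_s\varphi)\le\mathcal D(\varphi)$ give $\nu(Q_s\varphi)=o_N$. So $A'$ has probability $o_N$ at time $s$.

Up to mass $o_N$, the law at time $s$ is thus supported in $G_\varepsilon(u^*)$ and bounded by $\mathrm e[c\varepsilon^2/3-\mathcal F^*]\,W$. It therefore dominates a $C\varepsilon$-state of $u^*$ of mass $1-o_N$. ∎

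**Proof of Theorem 3.** Choose $\Theta_{\rm eq}<\Theta_b<\Theta_a<T_d$ with $\Delta(\Theta_b)\le T\theta_0/2$. Let $n$ be a large integer. The uniform measure has profile $0$.

*First stage.* For $i=1,\dots,n$, hold the inverse temperature $\beta_i=i/(n\Theta_a)$ for time $\mathrm e[\theta_0]$. The equilibrium profile is $u_i=\beta_i\gamma^2$. At this temperature, $\mathcal F(u_i)-\mathcal F(u_{i-1})\le C/n^2$. By Lemma 6(a),

$$\mathcal F(u_i)-\mathcal K(u_{i-1})\le C/n^2+\theta_0/2\le\theta_0 .$$

Lemma 7(ii) applies at every step. The stage ends with profile $u_{\Theta_a,\Theta_a}$.

*Second stage.* Let $(T_i,\Theta_i)$, $0\le i\le n$, be equally spaced on the segment from $(\Theta_a,\Theta_a)$ to $(T,\Theta_b)$. For $i\ge1$, hold $T_i$ for time $\mathrm e[\Delta(\Theta_i)/T_i]\le\mathrm e[\theta_0]$.

Put $u_i=u_{T_i,\Theta_i}$. To apply Lemma 7(i), we need $\mathcal K(u_{i-1})\ge\mathcal K(u_i)$ at temperature $T_i$. Compare both profiles with $v=u_{T_i,\Theta_{i-1}}$. By (12),

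$$\mathcal K(u_i)\le\mathcal K(v)-c/n .$$

At temperature $T_{i-1}$, Lemma 6 gives $\mathcal F(v)\le\mathcal F(u_{i-1})$. Hence, at temperature $T_i$,

$$\mathcal K(v)-\mathcal K(u_{i-1})=\mathcal F(v)-\mathcal F(u_{i-1})\le\Big(\frac1{T_i}-\frac1{T_{i-1}}\Big)\int(v-u_{i-1})\le\frac C{n^2}.$$

The required inequality holds for large $n$. The stage ends with profile $u_{T,\Theta_b}$.

*Waiting at temperature $T$.* The fictive temperature in the theorem satisfies $\Theta_{\rm eq}\le\Theta<\Theta_b$. By (12), $\mathcal K(u_{T,\Theta_b})\ge\mathcal K(u_{T,\Theta})$. So Lemma 7 applies once more, in case (i) if $\theta\le\tau$ and in case (ii) otherwise. The final law has profile $u_{T,\Theta}$. The two limits follow from $h(x)=L\int u_x$ and (6). ∎

### I. Arbitrary mixtures

**Proof of Theorem 4.** For the lower bound, take orthogonal vectors $m,m'$ of small fixed norm, so that w.h.p. $F\ge h_{\rm alg}-\varepsilon/2$ on the segment between them. Lift this segment by Lemma 1, with $\alpha\equiv1$ and error $\varepsilon/2$. Choose the supports of the $\phi_a$ to have diameter less than $|m-m'|$. The two endpoints then use disjoint sets of the vectors $e_a$ at every step, so $\Lambda(m)\perp\Lambda(m')$.

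For the upper bound we regroup the orders. For $j\ge0$, let $h_j$ now collect the orders $100^j\le p<100^{j+1}$. Let $v_j^2$ be the corresponding sum of the $c_p^2$, and put $\rho_j=10^{-j}/2$.

Stop a path when it first reaches distance $\rho_0$ from its starting point. From each of its two ends, follow it until distance $\rho_1$ from that end. Repeat inside these two subpaths with $\rho_2$, and so on. This produces a binary tree of subpaths. Two points whose branches separate at generation $i$ are at distance between $8\rho_i$ and $20\rho_i$, and their overlap is positive.

Consider all tuples $y=(y_\omega)_{\omega\in\{0,1\}^j}$ that satisfy these distance constraints, and the field

$$Z_j(y)=2^{-j}\sum_\omega h_j(y_\omega).$$

A given index has $2^{j-i}$ partners that separate from it at generation $i$. Each has correlation at most $\exp(-8\cdot100^{j-i})$ with it. Hence $\operatorname{Var}Z_j\le Cv_j^2/(N2^j)$.

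Suppose two tuples differ by at most $\delta\rho_j$ in each entry, with $\delta\le1$. The covariance of two of the corresponding increments of $h_j$ is at most

$$\frac{Cv_j^2}N\min\big(\delta^2,\,e^{-4\cdot100^{j-i}}\big).$$

Bounding the minimum by the geometric mean, the increment of $Z_j$ has variance at most $C\delta\,v_j^2/(N2^j)$.

The tuples can be covered at this precision by $(C/\delta)^{N2^j}$ sets. To see this, locate one point of each branch of generation $i$ to precision $\rho_i$. Given the parent's location, there are $C^N$ choices. Then refine the last generation to precision $\delta\rho_j$.

Dudley's entropy bound and Gaussian concentration now give $\sup Z_j\le Cv_j$ w.h.p., with an absolute constant. Continue the tree to the last nonzero block, and pick one point on each leaf. The mean of $h_j$ over these points is at most $\sup Z_j$. So some point of the path has $h\le C\sum_jv_j$.

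Finally, $\xi''(q)\ge c\,100^{2j}v_j^2$ on the interval $\frac12 100^{-j-1}\le1-q\le100^{-j-1}$. These intervals are disjoint, so $\sum_jv_j\le Ch_{\rm alg}$. ∎
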